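\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\newcommand{\M}{\mathbf{M}}
\newcommand{\Mh}{\widehat{\mathbf{M}}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Dh}{\widehat{\mathbf{D}}}
\newcommand{\Pc}{\mathbf{P}}
\newcommand{\Pad}{\mathbf{P}_{\mathrm{ad}}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\Bh}{\widehat{B}}
\newcommand{\Nadj}{N_{\mathrm{adj}}}
\newcommand{\PMP}{\Pc^{-\frac12}\M\Pc^{-\frac12}}

\begin{document}

\begin{frontmatter}
\title{A short proof that the scaled Kronecker mass preconditioner is
asymptotically exact on a regular patch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns the preconditioner of Loli, Sangalli and Tani for the
isogeometric mass matrix, a diagonally scaled Kronecker product. They proved
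that, for a fixed spline degree, quasi-uniform knots and a continuous positive
weight on a single patch, the preconditioned condition number tends to $1$ with
mesh refinement. We give a short proof that starts from the Cox--de Boor
recursion and does not need quasi-uniformity. The two quadratic forms to be
compared are the squared $L^2$ norms of two nearby functions, and the result
follows from the triangle inequality. Their Additive Schwarz bound, for regular
conforming patches with quasi-uniform knots, is then recovered in a few lines.
\end{abstract}
\end{frontmatter}

\section{Introduction}

In isogeometric analysis \cite{HCB}, explicit time stepping and
$L^2$-projection call for repeated solves with a spline mass matrix. On the
parametric cube this matrix is a Kronecker product $\Mh$ of univariate factors,
and the solves are cheap. The matrix $\M$ of a physical patch contains a weight
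$\omega$, the Jacobian determinant, and in general has no such factorization.

Several approximations restore the Kronecker structure, among them those of Gao
and Calo \cite{GC} and of Chan and Evans \cite{CE}. Loli, Sangalli and Tani
\cite{LST} proposed to rescale $\Mh$ symmetrically so that its diagonal agrees
with that of $\M$. The resulting preconditioner $\Pc$ has since been used in
structural dynamics \cite{BLRSC} and adapted to Maxwell's equations
\cite{KLSTV}. The main theorem of \cite{LST}, Theorem~2 there, says that
\begin{equation}\label{eq:limit}
  \lim_{h\to0}\kappa(\PMP)=1
\end{equation}
if the degree is fixed, the knots are quasi-uniform, and $\omega$ is continuous
and positive on the closed cube. Its proof, the only one we know, estimates the
numerator and the denominator of each entry of a rescaled mass matrix. It then
turns the entrywise bounds into spectral ones, using the nonnegativity of $\Mh$
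and a bound on $\kappa(\Mh)$ that comes from quasi-uniformity and de Boor's
stability theorem. A second result, for multipatch domains, is obtained from a
dual basis and the abstract Schwarz theory of \cite{TW}.

In this note we compare functions instead of matrix entries. With
$g=\sqrt{\omega}$ and $\Bh_i$ the B-splines, we have
\[
  \vv^T\M\vv=\Big\|\sum_i g\,v_i\Bh_i\Big\|^2_{L^2},\qquad
  \vv^T\Pc\vv=\Big\|\sum_i g_i\,v_i\Bh_i\Big\|^2_{L^2},
\]
where the number $g_i$ is a value of $g$ on the support of $\Bh_i$. So the
preconditioner just freezes $g$ in each term of the sum, and the triangle
inequality bounds the effect of doing so. This proves \eqref{eq:limit} for fixed
degree and continuous positive $\omega$, with no restriction on the ratios of
the knot spans. The argument needs no off-diagonal estimates and no bound on
$\kappa(\Mh)$. Like the original, it needs the stability of the B-spline basis,
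but we prove this in full, so that no result on splines is taken on trust.

The ingredients are classical. The stability of B-splines is due to de Boor
\cite{dB73,dB76}. Our derivation of it, from Marsden's identity \cite{Mar} on a
largest element of each support, follows standard lines, see \cite{dB01,LMS}.
The estimate for freezing $g$ is a form of the superapproximation, or discrete
commutator, property \cite{NS,Ber}. The closest use of that property known to us
is by Owezarek and Barham \cite{OB}. For Lipschitz weights and quasi-uniform
meshes, they bound the distance from $\omega u$ to the spline space, for every
spline $u$, and deduce that the Chan--Evans preconditioner is asymptotically
exact. What we add is the observation that the scaling of \cite{LST} is itself
a superapproximant of multiplication by $\sqrt\omega$, and that this already
gives \eqref{eq:limit}. For multipatch domains we bound assembled matrices
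through their local blocks, an idea used by Wathen \cite{Wat} and, for Additive
Schwarz mass inverses, in \cite{KSW}.

Section~\ref{sec:prelim} sets the notation and proves the stability lemma.
Section~\ref{sec:single} proves \eqref{eq:limit}, Section~\ref{sec:multi} treats
multipatch domains, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

The degree $p\ge1$ and the dimension $d\ge1$ are fixed throughout. We write
$\widehat\Omega=(0,1)^d$, $\|\cdot\|$ for the norm of $L^2(\widehat\Omega)$, and
$|E|$ for the volume of a set $E$. For a symmetric positive definite matrix,
$\kappa$ is the ratio of the largest eigenvalue to the smallest.

\subsection{B-splines}

Take knots
$0=\xi_1=\dots=\xi_{p+1}<\xi_{p+2}\le\dots\le\xi_m<\xi_{m+1}=\dots=\xi_{m+p+1}=1$,
with interior multiplicities at most $p$. Let $b_{j,0}$ be the indicator function
of the span $[\xi_j,\xi_{j+1})$, and for $1\le q\le p$ let
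\begin{equation}\label{eq:cox}
  b_{j,q}(x)=\frac{x-\xi_j}{\xi_{j+q}-\xi_j}\,b_{j,q-1}(x)
  +\frac{\xi_{j+q+1}-x}{\xi_{j+q+1}-\xi_{j+1}}\,b_{j+1,q-1}(x),
\end{equation}
omitting terms with zero denominator. By induction, $b_{j,q}$ is nonnegative and
vanishes outside $[\xi_j,\xi_{j+q+1})$. The recursion is unchanged if the same
increasing affine map is applied to $x$ and to the knots.

We recall Marsden's identity and its proof. Let $x$ lie in the span
$[\xi_l,\xi_{l+1})$ and put $\psi_{j,q}=(y-\xi_{j+1})\cdots(y-\xi_{j+q})$.
Insert \eqref{eq:cox} into $\sum_{j=l-q}^{l}\psi_{j,q}\,b_{j,q}(x)$. For
$l-q<j\le l$, the coefficient of $b_{j,q-1}(x)$ is
\[
  \frac{(x-\xi_j)(y-\xi_{j+q})+(\xi_{j+q}-x)(y-\xi_j)}{\xi_{j+q}-\xi_j}\,
  \psi_{j,q-1}=(y-x)\,\psi_{j,q-1}.
\]
Hence $\sum_{j=l-p}^{l}\psi_{j,p}\,b_{j,p}(x)=(y-x)^p$ by induction, and
comparing powers of $y$ gives
\begin{equation}\label{eq:marsden}
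  x^k=\sum_{j=l-p}^{l}c_{j,k}\,b_{j,p}(x),\qquad 0\le k\le p.
\end{equation}
Here $c_{j,k}$ is the mean of the $\binom pk$ products of $k$ of the knots
$\xi_{j+1},\dots,\xi_{j+p}$. In particular $c_{j,0}=1$, so the B-splines sum to
one.

Now choose one knot vector in each of the $d$ directions, and let $h$ be the
length of the longest span. Denote by $\Bh_i$ the tensor products of the
univariate B-splines of degree $p$. They are nonnegative and sum to one on
$\widehat\Omega$. The support $S_i$ of $\Bh_i$ is a closed box, each side of
which consists of $p+1$ spans, not all empty. An \emph{element} is a product of
nonempty spans. It lies in exactly $(p+1)^d$ of the supports, and the remaining
B-splines vanish on it.

\subsection{Stability of the basis}

For a coefficient vector $\vv=(v_i)$, set
$\|\vv\|_*=\big(\sum_i|S_i|\,v_i^2\big)^{1/2}$.

\begin{lem}\label{lem:stab}
There is a constant $K$, depending only on $p$ and $d$, such that the following
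hold for all knot vectors and all $\vv$.
\begin{enumerate}
\item[(a)] $\|\sum_i\varphi_i\Bh_i\|\le\|\vv\|_*$ whenever the $\varphi_i$ are
continuous functions with $|\varphi_i|\le|v_i|$ on $S_i$.
\item[(b)] $\|\vv\|_*\le K\,\|\sum_i v_i\Bh_i\|$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) By convexity, $(\sum_i\varphi_i\Bh_i)^2\le\sum_i\varphi_i^2\Bh_i\le\sum_i
v_i^2\Bh_i$. Integrate, and use $\int\Bh_i\le|S_i|$.

(b) Let $u=\sum_jv_j\Bh_j$. Fix $i$, and let $Q_i\subset S_i$ be an element
formed by a longest span of each side of $S_i$. Rescale the variables so that
$Q_i$ becomes the unit cube. The knots of $\Bh_i$ then lie in $[-p,p+1]$.

Multiplying the identities \eqref{eq:marsden} of the $d$ directions, we write
each monomial $\boldsymbol x^{\boldsymbol k}$,
$\boldsymbol k\in\{0,\dots,p\}^d$, as a combination of the $(p+1)^d$ B-splines
supported on $Q_i$. The coefficient of $\Bh_i$ has modulus at most $(p+1)^{pd}$.
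There are as many monomials as B-splines, so both are bases of the same space of
polynomials on $Q_i$. Thus $u=\sum_{\boldsymbol k}a_{\boldsymbol k}
\boldsymbol x^{\boldsymbol k}$ on $Q_i$, and
\[
  |v_i|\le(p+1)^{pd}\sum_{\boldsymbol k}|a_{\boldsymbol k}|
  \le C\,\|u\|_{L^2((0,1)^d)},
\]
where $C=C(p,d)$ comes from the equivalence of two norms on this fixed
finite-dimensional space. In the original variables this reads
$|Q_i|\,v_i^2\le C^2\int_{Q_i}u^2$. Sum over $i$. Since
$|S_i|\le(p+1)^d|Q_i|$, and each element is chosen at most $(p+1)^d$ times, we
obtain (b) with $K=(p+1)^dC$.
\end{proof}

\section{The preconditioner on a single patch}\label{sec:single}

Consider the weighted and the parametric mass matrices
\[
  [\M]_{i,j}=\int_{\widehat\Omega}\omega\,\Bh_i\Bh_j,\qquad
  [\Mh]_{i,j}=\int_{\widehat\Omega}\Bh_i\Bh_j .
\]

\begin{ass}\label{ass:weight}
The weight $\omega$ is continuous and positive on $[0,1]^d$, and does not depend
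on the mesh.
\end{ass}

This covers the mass matrix of a \emph{regular} patch, that is, one parametrized
by a fixed map $\boldsymbol F\in C^1([0,1]^d)$ with
$\omega=\det D\boldsymbol F>0$ on $[0,1]^d$. Both matrices are positive definite
by Lemma~\ref{lem:stab}(b). With $\D=\operatorname{diag}(\M)$ and
$\Dh=\operatorname{diag}(\Mh)$, the preconditioner of \cite{LST} is
\begin{equation}\label{eq:prec}
  \Pc=\D^{\frac12}\Dh^{-\frac12}\,\Mh\,\Dh^{-\frac12}\D^{\frac12}.
\end{equation}
Let $g=\sqrt\omega$, let $g_{\min}$ and $g_{\max}$ be its extreme values on
$[0,1]^d$, and set
\[
  \delta=\frac1{g_{\min}}\,\max_i\Big(\max_{S_i}g-\min_{S_i}g\Big).
\]

\begin{thm}\label{thm:single}
Under Assumption~\ref{ass:weight}, for all knot vectors,
\[
  \kappa(\PMP)\le(1+K\delta)^4,
\]
with $K=K(p,d)$ from Lemma~\ref{lem:stab}. In particular, for fixed $p$, the
condition number is bounded independently of the mesh and tends to $1$ as
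$h\to0$.
\end{thm}

\begin{proof}
Let $g_i$ be the $i$-th diagonal entry of $\D^{\frac12}\Dh^{-\frac12}$. Then
$g_i^2=\int\omega\Bh_i^2\big/\int\Bh_i^2$ is an average of $\omega$ over $S_i$.
Hence $g_{\min}\le g_i\le g_{\max}$, and $|g-g_i|\le\delta g_{\min}$ on $S_i$.
Given $\vv\ne\boldsymbol0$, put
\[
  f=g\sum_iv_i\Bh_i,\qquad \tilde f=\sum_ig_iv_i\Bh_i,
\]
so that $\vv^T\M\vv=\|f\|^2$ and $\vv^T\Pc\vv=\|\tilde f\|^2$.
Lemma~\ref{lem:stab}(b), applied to $(v_i)$ and to $(g_iv_i)$, gives
\begin{equation}\label{eq:lower}
  g_{\min}\|\vv\|_*\le K\min\{\|f\|,\|\tilde f\|\}.
\end{equation}
By Lemma~\ref{lem:stab}(a) and \eqref{eq:lower},
\[
  \|f-\tilde f\|=\Big\|\sum_i(g-g_i)\,v_i\Bh_i\Big\|
  \le\delta g_{\min}\|\vv\|_*\le K\delta\min\{\|f\|,\|\tilde f\|\}.
\]
By the triangle inequality, each of $\|f\|$ and $\|\tilde f\|$ is at most
$1+K\delta$ times the other. The eigenvalues of $\PMP$ are values of
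$\vv^T\M\vv/\vv^T\Pc\vv$, so they lie in $[(1+K\delta)^{-2},(1+K\delta)^2]$.
Finally, $\delta\le g_{\max}/g_{\min}$, and $\delta\to0$ as $h\to0$ because $g$
is uniformly continuous and $\operatorname{diam}S_i\le(p+1)\sqrt d\,h$.
\end{proof}

\begin{rem}
If $\omega$ also has Lipschitz constant $L$, then
$\delta\le L(p+1)\sqrt d\,h/(2g_{\min}^2)$, and the condition number is $1+O(h)$
for fixed $p$. Neither the proof in \cite{LST} nor this one explains the linear
growth in $p$, or the good behaviour on singular parametrizations, that were
observed numerically there.
\end{rem}

\section{The preconditioner on a multipatch domain}\label{sec:multi}

Let $\Omega$ be made of finitely many disjoint regular patches $\Omega^{(r)}$,
with parametrizations $\boldsymbol F^{(r)}$. The local basis functions are the
B-splines of the patch composed with the inverse of $\boldsymbol F^{(r)}$. We
assume that the patches are conforming, as in \cite[Section~2.3]{LST}, so that a
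global basis $\{B_l\}$ is obtained by gluing local functions across the
interfaces. We use only the following consequence: on each patch, every local
basis function is the restriction of exactly one $B_l$, and the other $B_l$
vanish.

Let $n_l\ge1$ be the number of patches on which $B_l$ is not identically zero,
and let $\Nadj=\max_ln_l$. If $\R^{(r)}$ extracts from a global vector the
coefficients of patch $r$, then
\begin{equation}\label{eq:count}
  \sum_r\R^{(r)T}\R^{(r)}=\operatorname{diag}(n_l).
\end{equation}
Let $\M^{(r)}$ and $\Pc^{(r)}$ be the matrices of Section~\ref{sec:single} for
the weight $\omega^{(r)}=\det D\boldsymbol F^{(r)}$. The global mass matrix and
the Additive Schwarz preconditioner of \cite{LST} are given by
\begin{equation}\label{eq:assembly}
  \M=\sum_r\R^{(r)T}\M^{(r)}\R^{(r)},\qquad
  \Pad^{-1}=\sum_r\R^{(r)T}\big(\Pc^{(r)}\big)^{-1}\R^{(r)}.
\end{equation}
Write $\omega_{\min}$ and $\omega_{\max}$ for the extreme values of the
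$\omega^{(r)}$ over all patches. In this section we keep the mesh hypothesis of
\cite{LST}.

\begin{ass}\label{ass:qu}
For some $\alpha>0$ independent of $h$, every nonempty span of every patch has
length between $\alpha h$ and $h$.
\end{ass}

The next statement is \cite[Theorem~3]{LST}.

\begin{thm}\label{thm:multi}
For regular conforming patches satisfying Assumption~\ref{ass:qu},
\[
  \kappa\big(\Pad^{-\frac12}\M\Pad^{-\frac12}\big)\le\gamma^2\Nadj^2,
  \qquad
  \gamma=K^2\Big(\frac{p+1}{\alpha}\Big)^d\,\frac{\omega_{\max}}{\omega_{\min}}.
\]
\end{thm}

\begin{proof}
On each patch, the norms $\|f\|$ and $\|\tilde f\|$ in the proof of
Theorem~\ref{thm:single} are at least $K^{-1}g_{\min}\|\vv\|_*$ by
\eqref{eq:lower}, and at most $g_{\max}\|\vv\|_*$ by Lemma~\ref{lem:stab}(a).
Moreover $(\alpha h)^d\le|S_i|\le((p+1)h)^d$. So all eigenvalues of all
$\M^{(r)}$ and $\Pc^{(r)}$ lie in $[a,\gamma a]$, where
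$a=K^{-2}\omega_{\min}(\alpha h)^d$. By \eqref{eq:count} and
\eqref{eq:assembly}, the eigenvalues of $\M$ lie in $[a,\gamma a\Nadj]$, and
those of $\Pad^{-1}$ lie in $[(\gamma a)^{-1},a^{-1}\Nadj]$. Hence
\[
  \kappa\big(\Pad^{-\frac12}\M\Pad^{-\frac12}\big)
  \le\kappa(\M)\,\kappa(\Pad)\le(\gamma\Nadj)^2.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

The diagonal scaling of \cite{LST} replaces multiplication of a spline by
$\sqrt\omega$ with multiplication of its coefficients by local values of
$\sqrt\omega$. For fixed degree and a continuous positive weight, the two
operations differ by $o(1)$ in the $L^2$ operator norm as $h\to0$. This gives
asymptotic exactness on a single patch for arbitrary knot spacing. On regular
conforming patches with quasi-uniform knots, the multipatch bound follows from
the same lemma by counting how many patches share a basis function.

\end{document}
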